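\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem*{remark}{Remark}
\def\G{\mathcal{G}}
\def\T{\mathcal{T}}
\def\X{\boldsymbol{X}}
\def\HH{\mathbb{H}}
\def\R{\mathbb{R}}
\def\Pup{P^{\uparrow}}
\def\var{\mathrm{Var}}
\def\cov{\mathrm{Cov}}
\def\eps{\varepsilon}
\def\la{\langle}
\def\ra{\rangle}

\begin{document}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

{\centering\large\bf Efficient inference on Gini indices from paired and panel data under density ratio models: arbitrary dependence and vanishing variance bounds\par}
\bigskip
\hrule
{\small
\begin{quotation}
\noindent
Density ratio models sharpen inference on Gini indices when the samples are independent. We study the case where the same units are observed in several waves, the marginal distributions follow a density ratio model, and the dependence is unrestricted. Under fourth-moment and nondegeneracy conditions, we find the smallest asymptotic variance of regular estimators at every joint distribution, including singular ones. A penalized empirical likelihood attains it, and its likelihood ratio has a chi-square limit whenever the bound is positive.

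Our main finding is that dependence can make the gain from the model unbounded. Suppose that the marginals are continuous, the basis function is scalar, monotone and unbounded, and three waves satisfy a lower-tail and irrationality condition. Then the bound is zero when units keep their ranks, and it tends to zero as the dependence approaches this limit. The only exceptions occur when the basis function has a normal or an affinely transformed gamma distribution. In those cases the bound under rank preservation is that of a two-parameter model. In contrast, the estimator that ignores the dependence can be arbitrarily less efficient than the nonparametric estimator.

\medskip\noindent
{\bf Keywords:} Density ratio model, empirical likelihood, panel data, semiparametric efficiency.
\end{quotation}}
\hrule

\section{Introduction}

The Gini index is the standard summary of inequality in income, wealth and health costs. Its evolution is often studied by following the same households or patients over time. The resulting samples are dependent, often strongly so, because a unit tends to keep its position in the distribution.

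Let $\X_1,\ldots,\X_n$ be independent copies of a nonnegative vector $\X=(X_0,\ldots,X_m)$ with joint distribution $P$. The coordinate $X_k$ is the outcome in wave $k$, and paired data correspond to $m=1$. If $X_k$ has distribution $F_k$ and mean $\mu_k$, its Gini index is
\[
\G_k=\frac{1}{2\mu_k}\iint|x-y|\,dF_k(x)\,dF_k(y).
\]
The parameter of interest is $\psi=\sum_k\ell_k\G_k$ for given constants $\ell_k$. This covers a single index and the change between two waves.

Nonparametric comparisons of paired Gini indices were developed by Peng (2011) and Wang and Zhao (2016). For two independent samples, Yuan, Li and Wu (2021a) linked the populations by a density ratio model (DRM),
\begin{equation}\label{drm}
dF_k(x)=\exp\{\alpha_k+\beta_k^\top q(x)\}\,dF_0(x)=\exp\{\theta_k^\top Q(x)\}\,dF_0(x),\qquad k=1,\ldots,m.
\end{equation}
Here $q$ is a known basis function, $Q=(1,q^\top)^\top$, and $F_0$ is unspecified. Their semicontinuous populations fit \eqref{drm} once $I(x=0)$ is added to the basis. They proved that their empirical likelihood (EL) estimator is at least as efficient as the nonparametric one. They left open the construction of likelihood ratio intervals, and they suggested that the DRM should also improve efficiency for paired data. We ask how large that improvement can be when \eqref{drm} is the only restriction on $P$.

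The efficiency theory that we know for the DRM concerns independent samples. Zhang and Chen (2023) obtained parametric efficiency for one population when the other sample is of a larger order of size. Ma, Zhuang and Liu (2026) derived the bound for entropic transport costs. Yuan, Li and Wu (2021b) gave chi-square limits for parameters defined by finitely many estimating equations. For clustered data, the composite EL of Chen, Li, Liu and Zidek (2021) fits the DRM as if the observations were independent. Outside the DRM, Bickel, Ritov and Wellner (1991) and Peng and Schick (2005) constructed efficient estimators for bivariate distributions with known and with equal marginals. Their conditions keep the joint distribution away from singular couplings.

This paper makes three contributions.
\begin{enumerate}
\item Under moment and nondegeneracy conditions, we find the efficiency bound $V(P)$ at every joint distribution satisfying \eqref{drm} and attain it by a penalized EL. The likelihood ratio intervals need no variance estimate or resampling (Theorems \ref{t1} and \ref{t2}).
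\item For three or more waves with a scalar monotone basis, and under Conditions C4 and C5 below, we determine the bound when units keep their ranks. It is zero unless $q(X_0)$ is normal or affinely gamma (Theorem \ref{t3}). The levels of the Gini indices can then be estimated with error $o_p(n^{-1/2})$, although $F_0$ is unknown and all waves have the same sample size.
\item We show that the composite EL can be arbitrarily worse than the efficient estimator, and even than the nonparametric one. For log-normal pairs with small growth we give a formula for the gain (Theorems \ref{t4} and \ref{t5}).
\end{enumerate}

The second result has a simple explanation. When ranks persist, the data reveal the maps that carry quantiles of one wave to quantiles of another, with little sampling error. Under \eqref{drm}, each such map gives a functional equation for $F_0$. One equation has many solutions, but two usually leave no freedom.

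Several ingredients have earlier sources. Quadratic penalties on EL constraints appear in Bartolucci (2007) and Lahiri and Mukhopadhyay (2012). Ridge regularization of a continuum of moment conditions is due to Carrasco and Florens (2000). D'Haultf{\oe}uille and F\'evrier (2015) used groups generated by quantile maps for identification with discrete instruments. The normal and gamma exceptions echo the classification of exponential location families (Ferguson, 1962). There the group structure is assumed, whereas here it has to be derived from a single measurable score and three distributions.

Section 2 presents the estimator and the main theorems. Section 3 compares it analytically with existing estimators, and Section 4 concludes. All proofs are in the Supplementary Material.

\section{Main Results}

\subsection{The penalized empirical likelihood}

Let $\theta=(\theta_1^\top,\ldots,\theta_m^\top)^\top$, $\theta_0=0$, and
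\[
\pi_k(x;\theta)=\frac{\exp\{\theta_k^\top Q(x)\}}{\sum_{l=0}^m\exp\{\theta_l^\top Q(x)\}}.
\]
With $F_+=\sum_kF_k$, model \eqref{drm} says that $dF_k=\pi_k\,dF_+$. Equivalently, the functions
\[
M_k(s;\X,\theta)=\sum_{j=0}^m\{I(j=k)-\pi_k(X_j;\theta)\}I(X_j\le s),\qquad s\ge0,\quad k=1,\ldots,m,
\]
have mean zero. Their sample averages form the residual process in the goodness-of-fit test of Qin and Zhang (1997). Fix a probability measure $\nu$ with support $[0,\infty)$, and regard $M(\X;\theta)=(M_1,\ldots,M_m)$ as an element of $\HH=L^2(\nu)^m$.

We place positive weights $p_i$, summing to one, on the observed vectors. Let $\psi(p)$ be the value of $\psi$ at the weighted empirical distribution, and define
\[
L_n(p,\theta)=-2\sum_{i=1}^n\log(np_i)+\frac{n}{\lambda_n}\Big\|\sum_{i=1}^np_iM(\X_i;\theta)\Big\|^2 .
\]
Let $(\hat p,\hat\theta)$ minimize $L_n$ with $\theta$ in a compact set $\Theta$. The estimator and the likelihood ratio statistic are
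\[
\hat\psi=\psi(\hat p),\qquad R_n(y)=\inf\{L_n(p,\theta):\psi(p)=y,\ \theta\in\Theta\}-L_n(\hat p,\hat\theta).
\]
The confidence set of level $1-\tau$ is $\mathcal C_n=\{y:R_n(y)\le z_{\tau/2}^2\}$, where $z_{\tau/2}$ is the upper $\tau/2$ standard normal quantile.

\subsection{The efficiency bound and its attainment}

Write $\theta^*$ and $\psi^*$ for the true values. We use the following conditions, none of which concerns the dependence.
\begin{itemize}
\item[C1:] Model \eqref{drm} holds, and $\mu_k>0$ and $E\{X_k^4+|Q(X_k)|^4\}<\infty$ for every $k$.
\item[C2:] The components of $Q$ are linearly independent in $L^2(F_0)$.
\item[C3:] The point $\theta^*$ is interior to $\Theta$, $\lambda_n\to0$, and $n\lambda_n^4\to\infty$.
\end{itemize}

The nonparametric estimator of $\psi$ has influence function
\[
\phi(\X)=\sum_k\phi_k(X_k),\qquad \phi_k(x)=\frac{\ell_k}{\mu_k}\Big\{\int|x-y|\,dF_k(y)-\G_k(x+\mu_k)\Big\}.
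\]
Let $L_0^2(P)$ be the space of square-integrable functions with mean zero, and put
\[
\T(P)=\big\{h\in L^2_0(P):\ E(h\mid X_k=\cdot)-E(h\mid X_0=\cdot)\in\mathrm{span}(Q)\ \text{ for all }k\big\}.
\]
This subspace is closed. Let $\phi_{\rm eff}$ be the projection of $\phi$ on it, and define
\[
V(P)=E(\phi_{\rm eff}^2).
\]

A sequence $P^{(n)}$ of distributions satisfying the DRM is \emph{local to $P$} if its Hellinger distance from $P$ is $O(n^{-1/2})$, its DRM parameter is $\theta^*+O(n^{-1/2})$, and its marginals have uniformly bounded densities with respect to those of $P$. An estimator $T_n$ is \emph{regular} if $\sqrt n\{T_n-\psi(P^{(n)})\}$ has the same limit distribution along all local sequences. This is slightly stronger than the usual definition, because local sequences need not be contiguous. It is what allows us to treat every $P$.

\begin{theorem}\label{t1}
Assume C1 and C2.
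\begin{itemize}
\item[(a)] The limit distribution of any regular estimator of $\psi$ has variance at least $V(P)$.
\item[(b)] Suppose also that $F_0\times\cdots\times F_m$ is absolutely continuous with respect to $P$. Then every $h\in\T(P)$ is the score of a path in the model that is differentiable in quadratic mean, and $\psi$ has derivative $E(\phi h)$ along it.
\end{itemize}
\end{theorem}

In case (b), the usual convolution and local minimax theorems therefore hold with variance $V(P)$ (van der Vaart, 1998, Theorems 25.20 and 25.21).

\begin{theorem}\label{t2}
Assume C1--C3 and $\var_P(\phi)>0$.
\begin{itemize}
\item[(a)] We have $\hat\psi-\psi^*=n^{-1}\sum_i\phi_{\rm eff}(\X_i)+o_p(n^{-1/2})$, and $\hat\psi$ is regular with limit $N(0,V(P))$. This includes the case $V(P)=0$.
\item[(b)] The infimum and supremum of $\mathcal C_n$ are $\hat\psi\mp z_{\tau/2}\{V(P)/n\}^{1/2}+o_p(n^{-1/2})$. If $V(P)>0$, then $R_n(\psi^*)\to\chi_1^2$ in distribution.
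\item[(c)] For $v_0>0$, let $\mathcal P$ consist of all joint distributions $P'$ with marginals $F_0,\ldots,F_m$ and $\var_{P'}(\phi)\ge v_0$. Then
\[
\liminf_{n\to\infty}\ \inf_{P'\in\mathcal P}P'(\psi^*\in\mathcal C_n)\ge1-\tau .
\]
\end{itemize}
\end{theorem}

For a single Gini index, $\var(\phi)$ depends on one marginal only, so part (c) covers all dependence structures at once.

\subsection{Panels with persistent ranks}

Let $\Pup$ be the rank-preserving joint distribution, under which $X_k=F_k^{-1}(U)$ for a single uniform variable $U$. We now take $m\ge2$.
\begin{itemize}
\item[C4:] The distribution $F_0$ is continuous, concentrated on an open interval, and strictly increasing there. On this interval $q$ is scalar, continuous, strictly increasing, and unbounded on at least one side. The waves are labelled so that $0<\beta_1<\beta_2$.
\end{itemize}
Under C4, the rank maps $T_k=F_k\circ F_0^{-1}$, $k=1,2$, are strictly convex $C^1$ diffeomorphisms of $(0,1)$ with $T_k(u)<u$. The next condition says that near zero, on a suitable scale, they behave like two incommensurable shifts.
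\begin{itemize}
\item[C5:] There is a decreasing $C^1$ diffeomorphism $\zeta:(0,u_0)\to(z_0,\infty)$ such that, for $k=1,2$, the map $S_k=\zeta\circ T_k\circ\zeta^{-1}$ has $\log S_k'$ of bounded variation near $\infty$ and satisfies $S_k(z)-z\to a_k\in(0,\infty)$. The ratio $a_1/a_2$ is irrational.
\end{itemize}

\begin{lemma}\label{l1}
Under C4, the first sentence of C5 holds in each of the following cases.
\begin{itemize}
\item[(a)] The basis is bounded below, with no further condition on $F_0$. Here $a_k=-\alpha_k-\beta_k\inf q$.
\item[(b)] The basis is $\log x$, and near zero $F_0$ has density $x^{a-1}L(x)$, where $a>0$, $L$ has bounded variation and $L(0+)>0$. Here $a_k=\log(1+\beta_k/a)$.
\item[(c)] The variable $q(X_0)$ is normal. Here $a_k=\beta_k\var\{q(X_0)\}$.
\end{itemize}
In each case, for given $F_0$ and $\beta_1$, the ratio $a_1/a_2$ is rational for only countably many $\beta_2$.
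\end{lemma}

Case (a) includes $q(x)=x$. Case (b) includes gamma, Weibull, Dagum and Singh--Maddala baselines.

Call the baseline \emph{exceptional} if $q(X_0)$ is normal, or if $q(X_0)=C+BW$ for constants $C$, $B\ne0$ and a gamma variable $W$.

\begin{theorem}\label{t3}
Assume C1, C4 and C5.
\begin{itemize}
\item[(a)] If the baseline is not exceptional, then $\T(\Pup)=\{0\}$ and $V(\Pup)=0$.
\item[(b)] If it is exceptional, then $\T(\Pup)$ is spanned by the centred versions of $q(X_0)$ and $q(X_0)^2$ in the normal case, and of $W$ and $\log W$ in the gamma case.
\item[(c)] If $P_j$ has marginals $F_0,\ldots,F_m$ and converges weakly to $\Pup$, then $\limsup_jV(P_j)\le V(\Pup)$. In case (a), therefore, $V(P_j)\to0$.
\end{itemize}
\end{theorem}

In case (a), under the conditions of Theorem \ref{t2}, both the error of $\hat\psi$ and the length of $\mathcal C_n$ are $o_p(n^{-1/2})$ at $\Pup$. This is not superefficiency of the Hodges type: the estimator is regular and the coverage is uniform over the dependence. Nor is the effect confined to singular distributions. Part (c) applies, for example, to Gaussian copulas whose correlations tend to one.

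In case (b), the two functions are the scores of the normal or gamma family. Thus $V(\Pup)$ is the Cram\'er--Rao bound of a statistician who knows that family and the maps $X_0\mapsto X_k$, and has only two parameters to estimate.

\begin{remark}
Neither the third wave nor the irrationality can be dropped from the description of $\T(\Pup)$. With two waves, $\T(\Pup)$ contains all bounded centred $T_1$-invariant functions of $U$. With a normal $q(X_0)$ and commensurable slopes, it contains all bounded centred functions of $q(X_0)$ with a suitable period. Both spaces are infinite-dimensional.
\end{remark}

\section{Analytical Comparisons}

\subsection{Estimators that ignore the model or the dependence}

Let $V_{\rm EMP}=\var(\phi)$ be the asymptotic variance of the nonparametric estimator. The composite EL estimator maximizes $\sum_{i,j}\log\pi_j(X_{ij};\theta)$ over $\theta$ and then gives mass $n^{-1}\pi_k(X_{ij};\theta)$ to $X_{ij}$ in its estimate of $F_k$. This is the independent-sample fit applied to panel data. Let $V_{\rm CEL}$ be the asymptotic variance of the resulting estimator of $\psi$.

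\begin{theorem}\label{t4}
Under C1 and C2, $V\le\min(V_{\rm EMP},V_{\rm CEL})$. Now take $q(x)=\log x$, fix the marginals, and let the joint distribution converge weakly to $\Pup$.
\begin{itemize}
\item[(a)] For marginals $\chi_3^2,\chi_4^2,\chi_5^2$ and $\psi=\G_2$, we have $V\to0$, while $V_{\rm EMP}$ and $V_{\rm CEL}$ have positive limits.
\item[(b)] For two distinct log-normal marginals with the same log-variance and $\psi=\G_1-\G_0$, we have $V_{\rm EMP}\to0$, while $V_{\rm CEL}$ has a positive limit.
\end{itemize}
\end{theorem}

By part (b), the efficiency ordering of Yuan, Li and Wu (2021a) fails for paired data unless the estimator is changed.

\subsection{Log-normal pairs}

The next result indicates how strong the dependence has to be. Let $(Z_0,Z_1)$ be standard bivariate normal with correlation $\varrho$, and set
\[
\log X_0=\sigma Z_0,\qquad \log X_1=\sigma(Z_1+\delta),\qquad q(x)=\log x,\qquad \psi=\G_0 .
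\]
Expand $\phi=\sum_{j\ge2}c_jH_j(Z_0)$ in orthonormal Hermite polynomials. There is no linear term because the Gini index is scale invariant.

\begin{theorem}\label{t5}
Fix $\sigma>0$ and $\kappa>0$. If $\varrho=1-\kappa\delta^2$ and $\delta\downarrow0$, then
\[
V\to c_2^2+\sum_{j\ge3}\frac{2\kappa(j-1)}{j+2\kappa(j-1)}\,c_j^2 .
\]
\end{theorem}

As $\kappa\to\infty$, the limit tends to the nonparametric variance $\sum_jc_j^2$. As $\kappa\to0$, it tends to $c_2^2$, the variance of the log-normal maximum likelihood estimator from wave 0. The gain is thus governed by the ratio of individual mobility to common growth.

\section{Concluding Remarks}

For panel data, the value of a DRM depends on how units move between waves. Under our conditions, a penalized EL extracts all of this information without a model for the dependence. With three waves and persistent ranks, the gain is unbounded outside the normal and gamma families.

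The results are asymptotic, and we report no simulations. Efficiency is attained at each joint distribution, whereas only coverage is shown to be uniform. Theorem \ref{t3} gives no rate for $V(P_j)\to0$, and it does not treat vector bases or atoms at zero. The gains rely on \eqref{drm} being correct. Rates, the choice of $\lambda_n$ in practice, and sensitivity to misspecification remain to be studied.

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Bartolucci, F. (2007). A penalized version of the empirical likelihood ratio for the population mean. \emph{Statist. Probab. Lett.} 77, 104--110.

Bickel, P. J., Ritov, Y. and Wellner, J. A. (1991). Efficient estimation of linear functionals of a probability measure $P$ with known marginal distributions. \emph{Ann. Statist.} 19, 1316--1346.

Carrasco, M. and Florens, J.-P. (2000). Generalization of GMM to a continuum of moment conditions. \emph{Econometric Theory} 16, 797--834.

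Chen, J., Li, P., Liu, Y. and Zidek, J. V. (2021). Composite empirical likelihood for multisample clustered data. \emph{J. Nonparametr. Stat.} 33, 60--81.

Deny, J. (1960). Sur l'\'equation de convolution $\mu=\mu*\sigma$. \emph{S\'eminaire Brelot--Choquet--Deny} 4, expos\'e 5.

D'Haultf{\oe}uille, X. and F\'evrier, P. (2015). Identification of nonseparable triangular models with discrete instruments. \emph{Econometrica} 83, 1199--1210.

Ferguson, T. S. (1962). Location and scale parameters in exponential families of distributions. \emph{Ann. Math. Statist.} 33, 986--1001.

Kuczma, M. (1968). \emph{Functional Equations in a Single Variable}. PWN, Warsaw.

Lahiri, S. N. and Mukhopadhyay, S. (2012). A penalized empirical likelihood method in high dimensions. \emph{Ann. Statist.} 40, 2511--2540.

Ma, Y., Zhuang, W. and Liu, H. (2026). Semiparametric efficiency for entropic optimal transport under structured distribution shift. arXiv:2611.27261.

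Peng, H. and Schick, A. (2005). Efficient estimation of linear functionals of a bivariate distribution with equal, but unknown marginals: the least-squares approach. \emph{J. Multivariate Anal.} 95, 385--409.

Peng, L. (2011). Empirical likelihood methods for the Gini index. \emph{Aust. N. Z. J. Stat.} 53, 131--139.

Qin, J. and Zhang, B. (1997). A goodness-of-fit test for logistic regression models based on case-control data. \emph{Biometrika} 84, 609--618.

van der Vaart, A. W. (1998). \emph{Asymptotic Statistics}. Cambridge University Press.

Wang, D. and Zhao, Y. (2016). Jackknife empirical likelihood for comparing two Gini indices. \emph{Canad. J. Statist.} 44, 102--119.

Yuan, M., Li, P. and Wu, C. (2021a). Semiparametric inference on Gini indices of two semicontinuous populations under density ratio models. arXiv:2106.02741.

Yuan, M., Li, P. and Wu, C. (2021b). Semiparametric empirical likelihood inference with estimating equations under density ratio models. arXiv:2102.13232.

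Zhang, A. G. and Chen, J. (2023). Optimal estimation under a semiparametric density ratio model. arXiv:2309.09103.
\par}

\newpage
{\centering\large\bf Supplementary Material\par}
\setcounter{section}{0}
\setcounter{equation}{0}
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\theequation}{S.\arabic{equation}}

\section{The basic setting and useful lemmas}

We omit the argument $\theta^*$ from $\pi_k$ and $M$. Let $\mathcal W=1+\sum_k\{X_k+|Q(X_k)|\}$. The vector $M(\X;\theta)$ is bounded. Its first two derivatives in $\theta$ are bounded by constant multiples of $\mathcal W$ and $\mathcal W^2$.

Put $e(x)=(x,I(\cdot<x))\in\R\times L^2(0,\infty)$, so that $\|e(x)\|\le1+x$. Since $|x-y|=x+y-2\min(x,y)$,
\[
\G_k=1-\mu_k^{-1}\Big\|\int I(\cdot<x)\,dF_k(x)\Big\|^2 .
\]
This is a smooth function of $\int e\,dF_k$. For a distribution $P'$ with marginals $F_k'$, Taylor's formula gives
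\begin{equation}\label{taylor}
\psi(P')-\psi(P)=\int\phi\,dP'+O\Big(\max_k\Big\|\int e\,d(F_k'-F_k)\Big\|^2\Big)
\end{equation}
as the maximum tends to zero.

Let $\Gamma=-\partial_\theta EM(\X;\theta^*)$. For $b=(b_1,\ldots,b_m)$ and $b_0=0$,
\[
(\Gamma b)_k(s)=\int_{[0,s]}\pi_k\Big(b_k-\sum_l\pi_lb_l\Big)^\top Q\,dF_+ .
\]
Let $\Pi$ be the projection in $\HH$ on the orthogonal complement of the range of $\Gamma$, and put $N=\Pi M$. The function $N$ is bounded, has mean zero, and depends on $P$ only through the marginals.

\begin{lemma}\label{l2}
Under C1 and C2, $\Gamma$ is injective, and $\T(P)$ is the orthogonal complement in $L_0^2(P)$ of $\{\la c,N\ra:c\in\HH\}$. Consequently,
\begin{equation}\label{dual}
V(P)=\inf_{c\in\HH}E(\phi-\la c,N\ra)^2 .
\end{equation}
\end{lemma}

\begin{proof}
For $h\in L_0^2(P)$, write $h_k=E(h\mid X_k=\cdot)$. Then
\[
E\{hM_k(s)\}=\int_{[0,s]}\pi_k\Big(h_k-\sum_l\pi_lh_l\Big)dF_+ .
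\]
A right-continuous function that vanishes $\nu$-almost everywhere vanishes identically. Put $f_k=h_k-b_k^\top Q$. Then $E(hM)=\Gamma b$ if and only if $f_k=\sum_l\pi_lf_l$ almost everywhere for all $k\ge1$. Since $\pi_0>0$, this means $f_0=\cdots=f_m$. Taking $h=0$ and using C2 shows that $\Gamma$ is injective. In general, $h\in\T(P)$ if and only if $E(hM)$ is in the range of $\Gamma$, that is, $E(hN)=0$.
\end{proof}

\begin{lemma}\label{l3}
Fix the marginals and functions $f_k\in L^2(F_k)$. Then $E_P\{\sum_kf_k(X_k)\}^2$ is weakly continuous in $P$. Under C1 and C2, $V(P)$ is weakly upper semicontinuous.
\end{lemma}

\begin{proof}
Approximate each $f_k$ in $L^2(F_k)$ by a bounded continuous function. The error is uniform in $P$, which proves the first claim. By \eqref{dual}, $V$ is an infimum of such continuous functions.
\end{proof}

\section{Proof of Theorem \ref{t1}}

Fix $h\in\T(P)$, with $h_k=h_0+b_k^\top Q$. Since $h_k\in L^2(F_k)$ and $Q\in L^2(F_+)$, all the $h_k$ lie in $L^2(F_+)$. We perturb the marginals and the joint distribution separately and then reconcile them.

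Let $B_\eps=\{x:\max_k|\eps h_k(x)|\le1\}$, and define probability distributions by
\[
dF_{k,\eps}\propto I(B_\eps)\exp(\eps h_k)\,dF_k .
\]
They satisfy the DRM with parameter $\theta^*+O(\eps)$, and their densities are bounded. Square integrability gives $\int_{B_\eps^c}(1+|\eps h_k|)\,dF_+=o(\eps^2)$. Hence
\[
dF_{k,\eps}/dF_k=1+\eps h_k+\eps^2r_k+o(\eps^2)\ \text{ in }L^1(F_k),\qquad r_k=\tfrac12\Big(h_k^2-\int h_k^2\,dF_k\Big).
\]
The same density is $1+\eps h_k+o(\eps)$ in $L^2(F_k)$. By \eqref{taylor}, the value of $\psi$ at these marginals is $\psi^*+\eps E(\phi h)+o(\eps)$.

For a bounded $h'$ with mean zero, let $dP'_\eps\propto(1+\eps h+\eps^2h')I(|\eps h|\le1/2)\,dP$. Its density is $1+\eps h+o(\eps)$ in $L^2(P)$, so the path is differentiable in quadratic mean with score $h$. The density is also $1+\eps h+\eps^2h'+o(\eps^2)$ in $L^1(P)$.

Draw $\X$ from $P_\eps'$ and, by a maximal coupling in each coordinate, replace $X_k$ by a variable with distribution $F_{k,\eps}$. The resulting distribution $P_\eps$ belongs to the model, and
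\begin{equation}\label{repair}
d_{TV}(P_\eps,P'_\eps)\le\{K+o(1)\}\eps^2,\qquad K=\sum_k\|E(h'\mid X_k=\cdot)-r_k\|_{L^1(F_k)} .
\end{equation}

(a) We may assume $V=V(P)>0$. Take $h=\phi_{\rm eff}$, $h'=0$ and $\eps=t/\sqrt n$. By \eqref{repair}, $P_\eps$ is a local sequence, and the $n$-fold products of $P_\eps$ and $P_\eps'$ are within $Kt^2+o(1)$ in total variation.

Under $P$ and along a subsequence, $(\sqrt n(T_n-\psi^*),n^{-1/2}\sum_ih(\X_i))$ converges in distribution to some $(T,Z)$ with $Z\sim N(0,V)$. Apply Le Cam's third lemma to $P'_\eps$ and regularity to $P_\eps$. For bounded $f$ with a bounded continuous derivative, this gives
\[
\big|E\{f(T-tV)e^{tZ-t^2V/2}\}-Ef(T)\big|\le2Kt^2\|f\|_\infty .
\]
Dividing by $t$ and letting $t\to0$ yields $E\{f(T)Z\}=VEf'(T)$. By the Cauchy--Schwarz inequality, $\var f(T)\ge V\{Ef'(T)\}^2$. If $\var(T)$ is finite, let $f$ run through smooth truncations of the identity to obtain $\var(T)\ge V$.

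(b) The vectors $(E(h'\mid X_k=\cdot))_k$ are dense in the product of the mean-zero subspaces of $L^1(F_k)$. Indeed, if bounded functions $(f_k)$ annihilate them, then $\sum_kf_k(X_k)$ is constant under $P$. It is then constant under the product of the marginals, so each $f_k$ is constant. The Hahn--Banach theorem gives the density.

Thus $K$ can be made arbitrarily small. Letting $h'$ vary sufficiently slowly with $\eps$, we obtain $d_{TV}(P_\eps,P_\eps')=o(\eps^2)$ while $P'_\eps$ keeps the score $h$. The Hellinger distance between the two paths is then $o(\eps)$, so $P_\eps$ also has score $h$. \qed

\section{Proof of Theorem \ref{t2}}

We allow the true distribution to depend on $n$. It may be a local sequence or any sequence in $\mathcal P$, and all population quantities are evaluated at it. In both cases $E\mathcal W^4$ is bounded, the marginals converge in total variation, $\Gamma$ converges to an injective map, and $\var(\phi)$ stays away from zero. Write $\lambda=\lambda_n$ and $\eps_n=(n\lambda)^{-1/2}$. We use $E_n$ or a bar for sample averages, and $\var_n$ and $\cov_n$ for sample variances and covariances with divisor $n$.

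\subsection{A ridge regression}

Let $c_\lambda$ minimize $E(\phi-\la c,N\ra)^2+\lambda\|c\|^2$. Denote the minimum by $V_\lambda$, and put $g=\phi-\la c_\lambda,N\ra$. Then $E(Ng)=\lambda c_\lambda$. Since $N$ is bounded, $\var(\phi)\lesssim Eg^2+\|c_\lambda\|^2$. Therefore
\begin{equation}\label{ridge}
\lambda\lesssim V_\lambda\lesssim1,\qquad Eg^2\le V_\lambda,\qquad \|c_\lambda\|^2\le V_\lambda/\lambda,\qquad Eg^4\lesssim(V_\lambda/\lambda)^2 .
\end{equation}

Let $\hat c$ minimize $\var_n(\phi-\la c,N\ra)+\lambda\|c\|^2$, with minimum $\hat V$. Let $\hat C$ be the sample covariance operator of $N$, and put $d=\cov_n(N,g)-\lambda c_\lambda$. Then $\|d\|=O_p\{(V_\lambda/n)^{1/2}\}$ and
\[
\hat c-c_\lambda=(\hat C+\lambda)^{-1}d,\qquad \hat V=\var_n(g)+\lambda\|c_\lambda\|^2-\la d,(\hat C+\lambda)^{-1}d\ra .
\]
Define $\psi^\dagger=\psi^*+\bar\phi-\la\hat c,\bar N\ra$. By \eqref{ridge}, $\bar N=O_p(n^{-1/2})$ and $n\lambda^2\to\infty$,
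\begin{equation}\label{lin}
\hat V/V_\lambda=1+o_p(1),\qquad \psi^\dagger-\psi^*=\bar g+o_p\{(V_\lambda/n)^{1/2}\}.
\end{equation}

\subsection{Linearization of the criterion}

Write $w_i=np_i-1$ and $\eta=\theta-\theta^*$. Since $\bar w=0$, the first term of $L_n$ is $\sum_i\rho(w_i)$, where
\[
\rho(w)=2\{w-\log(1+w)\}\ge\tfrac12\min(w^2,|w|).
\]
Define
\[
L^1(w,\eta)=\sum_i\rho(w_i)+\frac n\lambda\big\|E_n\{(1+w)M\}-\Gamma\eta\big\|^2,\qquad \psi^1(w)=\psi^*+E_n\{(1+w)\phi\}.
\]
We claim that, uniformly on any set where $L_n$ or $L^1$ is $O_p(1/\lambda)$,
\begin{equation}\label{approx}
L_n=L^1+o_p(1),\qquad \psi(p)=\psi^1(w)+o_p\{(V_\lambda/n)^{1/2}\}.
\end{equation}

On such a set $E_n\rho(w)=O_p(\eps_n^2)$. Split the sample according to whether $|w_i|\le1$, and use $\max_i\mathcal W_i=O_p(n^{1/4})$. This gives
\[
E_n(|w|\mathcal W)=O_p(\eps_n+n^{1/4}\eps_n^2)=O_p(\eps_n),\qquad E_n\{(1+w)\mathcal W^2\}=O_p(1).
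\]
By \eqref{taylor}, $\psi(p)-\psi^1(w)=O_p(\eps_n^2)$. This proves the second part of \eqref{approx}, because $n\lambda^3\to\infty$. Taylor's formula also gives
\begin{equation}\label{mom}
E_n\{(1+w)M(\X;\theta)\}=E_n\{(1+w)M\}-\Gamma\eta+O_p(\eps_n|\eta|+|\eta|^2),
\end{equation}
and the first term on the right is $O_p(\eps_n)$.

If $L^1=O_p(1/\lambda)$, injectivity of $\Gamma$ gives $\eta=O_p(\eps_n)$. If $L_n=O_p(1/\lambda)$, the left side of \eqref{mom} is $O_p(n^{-1/2})$. It also converges uniformly on $\Theta$ to the limit of $EM(\X;\theta)$. By C2, this continuous function vanishes only at the limiting true parameter. So $\eta=o_p(1)$, and \eqref{mom} again gives $\eta=O_p(\eps_n)$.

In either case, the two penalized vectors differ by $O_p(\eps_n^2)$ and one of them is $O_p(n^{-1/2})$. Hence $L_n-L^1=O_p(n^{-1/2}\lambda^{-2})$, which proves \eqref{approx}.

\subsection{The profile criterion}

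Minimizing $L^1$ over $\eta$ turns its penalty into $(n/\lambda)\|\bar N+E_n(wN)\|^2$. Consider the quadratic analogue
\[
L^2(w)=\sum_iw_i^2+\frac n\lambda\|\bar N+E_n(wN)\|^2,\qquad \bar w=0 .
\]
Put $\xi=(\hat C+\lambda)^{-1}\bar N$ and $\hat g_i=\phi(\X_i)-\bar\phi-\la\hat c,N_i-\bar N\ra$. For real $b$, let
\[
w_i^b=-\la\xi,N_i-\bar N\ra+b\,\hat g_i/(n\hat V)^{1/2}.
\]
Write $z(y)=(n/\hat V)^{1/2}(y-\psi^\dagger)$ and $L_0=n\la\bar N,\xi\ra=O_p(1/\lambda)$. The identities $E_n(\hat gN)=\lambda\hat c$ and $E_n(\hat g\phi)=\hat V$ give
\[
z\{\psi^1(w^b)\}=b,\qquad L^2(w^b)=L_0+b^2,\qquad \nabla L^2(w^b)^\top(w-w^b)=2b\,[z\{\psi^1(w)\}-b]
\]
whenever $\bar w=0$.

Fix $B>1$ and let $|b|\le B$. The first term of $w_i^b$ is uniformly $O_p(n^{-1/2}\lambda^{-1})$, and its sum of squares is at most $L_0$. Moreover $E_n\hat g^4=O_p(\hat V^2/\lambda^2)$. Thus
\[
\sum_i|w_i^b|^3=O_p(n^{-1/2}\lambda^{-2})=o_p(1).
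\]
By \eqref{approx}, the weights $p_i=(1+w_i^b)/n$, together with the minimizing $\eta$, satisfy
\begin{equation}\label{upper}
L_n=L_0+b^2+o_p(1),\qquad z\{\psi(p)\}=b+o_p(1),
\end{equation}
uniformly in $|b|\le B$.

For a lower bound, note that $\sup_w\{2vw-\rho(w)\}=-2v-2\log(1-v)$ for $v<1$. It follows that
\[
\rho(w)\ge v^2+2v(w-v)-2|v|^3\qquad(w>-1,\ |v|\le1/2).
\]
Apply this with $v=w_i^b$, and bound the convex penalty below by its tangent at $w^b$. We obtain
\[
L^1(w,\eta)\ge L_0+2b\,z\{\psi^1(w)\}-b^2-o_p(1).
\]
Maximize over $|b|\le B$, and use \eqref{approx} on the set $\{L_n\le L_0+B^2\}$. Then, uniformly over all $(p,\theta)$,
\begin{equation}\label{lower}
L_n(p,\theta)\ge L_0+\min[z\{\psi(p)\}^2,B^2]-o_p(1).
\end{equation}

The weights in \eqref{upper} are continuous in $b$. With probability tending to one, they therefore attain every value $y$ with $|z(y)|\le B-1$. As $B$ is arbitrary, \eqref{upper} and \eqref{lower} show that, for every $K>0$,
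\begin{equation}\label{profile}
z(\hat\psi)=o_p(1),\qquad \sup_y\big|\min\{R_n(y),K\}-\min\{z(y)^2,K\}\big|=o_p(1).
\end{equation}

\subsection{Completion of the proof}

By \eqref{ridge}, $Eg^4/(nV_\lambda^2)\to0$. Along any subsequence on which $Eg^2/V_\lambda$ converges, Lyapunov's theorem and \eqref{lin} show that $z(\psi^*)$ is asymptotically centred normal, with variance $\lim Eg^2/V_\lambda\le1$. With \eqref{profile}, this proves (c).

For fixed $P$, \eqref{dual} gives $V\le Eg^2\le V_\lambda\to V$. The projection of $g$ on $\T(P)$ is $\phi_{\rm eff}$, so $E(g-\phi_{\rm eff})^2=Eg^2-V\to0$. Now \eqref{lin} and \eqref{profile} give (b) and the expansion in (a).

Finally, take a local sequence. By the Cauchy--Schwarz inequality, the expectation of a function bounded by $\mathcal W^2$ differs from its value under $P$ by $O(n^{-1/2})$. Hence $\phi$ and $N$ differ from their versions at $P$ by $O(n^{-1/2})\mathcal W$. Uniformly over $\|c\|^2\lesssim1/\lambda$, the quantity $E(\phi-\la c,N\ra)^2$ therefore differs from its version at $P$ by $O(n^{-1/2}\lambda^{-1})=o(1)$. It follows that
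\[
V(P)-o(1)\le Eg^2\le V_\lambda\le V(P)+o(1).
\]
Thus $\sqrt n\{\hat\psi-\psi(P^{(n)})\}\to N(0,V(P))$, which proves regularity. \qed

\section{Proofs of Lemma \ref{l1} and Theorem \ref{t3}}

Put $y(u)=q\{F_0^{-1}(u)\}$, a continuous and strictly increasing function. By \eqref{drm},
\begin{equation}\label{Tprime}
\log T_k'(u)=\alpha_k+\beta_ky(u).
\end{equation}
The likelihood ratios are strictly monotone, so $T_2(u)<T_1(u)<u$.

\subsection{Proof of Lemma \ref{l1}}

(a) Take $\zeta(u)=-\log u$. Then $S_k(z)-z=-\log\{T_k(u)/u\}$ and $S_k'(z)=uT_k'(u)/T_k(u)$. By convexity, $T_k'(u)$ and $T_k(u)/u$ are monotone, with the common limit $e^{-a_k}\in(0,1)$ at zero. This proves the claim. Also $a_k=\log E\exp[\beta_k\{q(X_0)-\inf q\}]$.

(b) Near zero, $F_k(x)=e^{\alpha_k}x^{a+\beta_k}L_k(x)$ with $L_k(x)=\int_0^1s^{a+\beta_k-1}L(sx)\,ds$. Each $L_k$ has bounded variation and a positive limit. Hence $\log F_k(x)/\log x$ has bounded variation and tends to $a+\beta_k$. For $\zeta(u)=\log(-\log u)$ and $u=F_0(x)$,
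\[
S_k(z)-z=\log\frac{\log F_k(x)}{\log F_0(x)},\qquad S_k'(z)=\frac{L_0(x)}{L_k(x)}\,\frac{\log F_0(x)}{\log F_k(x)},
\]
and the claim follows.

(c) With $\zeta=-y$, the maps $S_k$ are translations.

In all three cases $a_2$ is strictly increasing in $\beta_2$, which gives the last assertion. \qed

\subsection{Proof of Theorem \ref{t3}}

Condition C4 implies C2, so part (c) follows from Lemma \ref{l3}. Under $\Pup$, every function of $\X$ has the form $h(U)$, and $E(h\mid X_k=x)=h\{F_k(x)\}$. By \eqref{Tprime}, for $h\in\T(\Pup)$ there are constants $\gamma_k$ and $\kappa_k$ such that
\begin{equation}\label{cohom}
h\circ T_k-h=\gamma_k+\kappa_k\log T_k'\quad\text{almost everywhere},\qquad k=1,2 .
\end{equation}
We show that a nonzero solution forces the baseline to be exceptional.

\medskip\noindent\emph{Step 1: a scale on which $T_1$ is a translation.}
This is the classical construction of an Abel function (Kuczma, 1968). By C5, $S_k'$ has a limit at infinity, and that limit must be one. Fix a large $z_1$, and for $z\ge z_1$ put
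\[
D(z)=\sum_{j\ge0}\{\log S_1'(S_1^jz)-\log S_1'(S_1^jz_1)\},
\]
where $S_1^j$ is the $j$th iterate. If $z\le z'\le S_1^rz$, each point lies in at most $r$ of the intervals $[S_1^jz,S_1^jz')$. Hence the series converges locally uniformly, and $|D(z)-D(z')|$ is at most $r$ times the variation of $\log S_1'$ on $[z,\infty)$. Also $D\circ S_1-D=-\log S_1'$.

Let $A(z)=\int_{z_1}^ze^{D}$. Then $A\circ S_1-A$ has derivative zero, so it is a positive constant. It also equals $e^{D(z)}\{a_1+o(1)\}$ as $z\to\infty$. Thus $A'$ has a positive limit, and we rescale $A$ to make this limit one. After replacing $\zeta$ by $A\circ\zeta$, we have
\begin{equation}\label{abel}
S_1(z)=z+a_1,\qquad S_2(z)-z\to a_2,\qquad S_2'(z)\to1 .
\end{equation}

\medskip\noindent\emph{Step 2: $h$ is continuous and $\dim\T(\Pup)\le2$.}
Let $u(z)=\zeta^{-1}(z)$ and $J(z)=\log|u'(z)|$. The chain rule gives $\log T_k'\{u(z)\}=J(S_kz)-J(z)+\log S_k'(z)$. Define the locally integrable function
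\[
f(z)=h\{u(z)\}-\kappa_1J(z)-\gamma_1z/a_1 .
\]
Equation \eqref{cohom} for $k=1$ says that $f$ has period $a_1$. For $k=2$ it says that
\begin{equation}\label{second}
f(S_2z)-f(z)=\gamma_2+(\kappa_2-\kappa_1)\log T_2'\{u(z)\}+\kappa_1\log S_2'(z)-\frac{\gamma_1}{a_1}(S_2z-z).
\end{equation}
Since $T_2'$ is monotone, the right side has a limit $\Lambda\in[-\infty,\infty]$ as $z\to\infty$.

Replace $z$ by $z+ja_1$ and let $j\to\infty$. By \eqref{abel}, the maps $z\mapsto S_2(z+ja_1)-ja_1$ converge to $z+a_2$ in $C^1$ on a period. Approximating $f$ in $L^1$ by continuous periodic functions, we see that the left side of \eqref{second} converges in $L^1$ to $f(z+a_2)-f(z)$. Hence $\Lambda$ is finite and $f(z+a_2)-f(z)=\Lambda$ almost everywhere.

Integration over a period gives $\Lambda=0$. Since $a_2/a_1$ is irrational, all nonconstant Fourier coefficients of $f$ vanish. Therefore, for almost all large $z$,
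\begin{equation}\label{form}
h\{u(z)\}=\kappa_1J(z)+\gamma_1z/a_1+\text{constant}.
\end{equation}
The iterates of $T_1$ carry any compact subset of $(0,1)$ into the region where \eqref{form} holds. By \eqref{cohom}, $h$ has a continuous version on $(0,1)$, for which \eqref{cohom} holds everywhere. As $h$ has mean zero, it is determined by $(\gamma_1,\kappa_1)$.

\medskip\noindent\emph{Step 3: $\kappa_1=\kappa_2$.}
If $q$ is unbounded below, this follows from the finiteness of $\Lambda$. Otherwise $q$ is unbounded above, and $T_k'(u)\to\infty$ as $u\to1$. For real $t$, let $d\mathfrak m_t=e^{th(u)}du$, which is finite on compact subsets of $(0,1)$. For an interval $I$, \eqref{cohom} gives
\begin{equation}\label{conformal}
\mathfrak m_t(T_kI)=e^{t\gamma_k}\int_I(T_k')^{1+t\kappa_k}\,d\mathfrak m_t .
\end{equation}
The intervals $I_j=[T_k^{-j}(1/2),T_k^{-j-1}(1/2))$, $j\ge0$, partition $[1/2,1)$, and $T_kI_j=I_{j-1}$. By \eqref{conformal}, the ratio $\mathfrak m_t(I_j)/\mathfrak m_t(I_{j-1})$ tends to zero if $1+t\kappa_k>0$, and to infinity if $1+t\kappa_k<0$. So $\mathfrak m_t([1/2,1))$ is finite in the first case and infinite in the second. This mass does not depend on $k$. Hence $1+t\kappa_1$ and $1+t\kappa_2$ never have opposite signs, which forces $\kappa_1=\kappa_2$.

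\medskip\noindent\emph{Step 4: if $h\neq0$, both rank maps are translations on one scale.}
Suppose first that $\kappa_1=0$. Then $\gamma_1\ne0$. By \eqref{form} and \eqref{cohom}, $h$ is a $C^1$ diffeomorphism from $(0,1)$ onto $\R$, and $h\circ T_k=h+\gamma_k$.

Suppose next that $\kappa_1\neq0$, and take $t=-1/\kappa_1$. By \eqref{conformal}, each $T_k$ multiplies $\mathfrak m_t$ by a constant. In the coordinate $\int_{1/2}^ud\mathfrak m_t$, both maps are therefore increasing affine bijections of an open interval, with no fixed point in it. The interval cannot be bounded. If it is $\R$, the maps are translations. If it is a half-line, they are dilations about its endpoint, and they become translations after taking logarithms.

In all cases there is an increasing $C^1$ diffeomorphism $v:\R\to(0,1)$ with
\[
T_k\{v(z)\}=v(z-s_k),\qquad0<s_1<s_2 .
\]
The ratio $s_1/s_2$ is irrational. Otherwise $T_1^i=T_2^j$ for some positive integers $i$ and $j$, which would give $ia_1=ja_2$.

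\medskip\noindent\emph{Step 5: identification of the baseline.}
Let $G=\log v'$ be the log-density of $Z=v^{-1}(U)$, and put $Y=y\circ v$, so that $q(X_0)=Y(Z)$. By \eqref{Tprime},
\begin{equation}\label{Geq}
G(z-s_k)-G(z)=\alpha_k+\beta_kY(z),\qquad k=1,2 .
\end{equation}
The two difference operators commute, so $\beta_1\{Y(z-s_2)-Y(z)\}=\beta_2\{Y(z-s_1)-Y(z)\}$. With $p=\beta_1/\beta_2\in(0,1)$, this becomes
\begin{equation}\label{harm}
Y(z)=pY(z+s_1-s_2)+(1-p)Y(z+s_1).
\end{equation}

We use the theorem of Deny (1960). Let $\sigma$ be a probability measure on $\R$ whose support generates a dense subgroup. Then any nonnegative Radon measure $\mu$ with $\mu*\sigma=\mu$ has a density that is a nonnegative mixture of those exponentials $e^{rz}$ that solve the same equation.

The theorem applies to the measure $dY$. The admissible exponents solve
\[
pe^{r(s_1-s_2)}+(1-p)e^{rs_1}=1 .
\]
If $s_1=ps_2$, the only root is zero. Then $Y$ is affine and $s_k/\beta_k$ does not depend on $k$. If $s_1\ne ps_2$, there is exactly one further root $r$, and $Y(z)=C+C'z+Be^{rz}$. Substitution in \eqref{harm} gives $C'=0$, and $(e^{-rs_k}-1)/\beta_k$ does not depend on $k$.

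Consequently, a multiple of $z^2$ in the first case, or of $e^{rz}$ in the second, solves both equations \eqref{Geq} up to additive constants. The difference between $G$ and this function is continuous and has constant increments under the shifts $s_1$ and $s_2$. After subtracting a linear function it has period $s_1$. It is then bounded, so it also has period $s_2$ and is constant.

Thus $G$ is quadratic, or it is a multiple of $e^{rz}$ plus an affine function. Since $e^G$ is a probability density, $Z$ is normal in the first case and $e^{rZ}$ is gamma in the second. The baseline is exceptional, which proves (a).

\medskip\noindent\emph{Step 6: the exceptional cases.}
If $q(X_0)$ is normal, then under $\Pup$ each $q(X_k)$ is a shift of $q(X_0)$. If $q(X_0)=C+BW$ with $W$ gamma, then $q(X_k)=C+Bt_kW$ for constants $t_k>0$. In either case, the two functions listed in (b) satisfy the definition of $\T(\Pup)$ after centring. By Step 2 they span it. \qed

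\section{Proof of Theorem \ref{t4}}

For functions $c=(c_0,\ldots,c_m)$, define
\[
\mathcal Ac=\sum_j\Big\{c_j(X_j)-\sum_k\pi_k(X_j)c_k(X_j)\Big\}.
\]
The composite estimator of $\theta$ maximizes a smooth concave criterion. Its score has components $\sum_j\{I(j=k)-\pi_k(X_j)\}Q(X_j)$, and its expected Hessian is nonsingular by C2. The usual linearization and \eqref{taylor} show that the composite estimator of $\psi$ has influence function $\phi-\mathcal Ac$. Here $c_k=\phi_k-\gamma_k^\top Q$ with $\gamma_0=0$, and the vectors $\gamma_k$ are determined by
\[
\sum_k\int\pi_k\Big(b_k-\sum_l\pi_lb_l\Big)^\top Q\ c_k\,dF_+=0\qquad\text{for all }b .
\]
For $h\in\T(P)$ with $h_k-h_0=b_k^\top Q$, the left side equals $E(h\mathcal Ac)$. So $\phi$ and $\phi-\mathcal Ac$ both project to $\phi_{\rm eff}$, which proves the inequality. Both are sums of functions of single coordinates that depend only on the marginals. By Lemma \ref{l3}, it remains to evaluate their variances at $\Pup$. Note that $\phi_k(x)/x\to\ell_k(1-\G_k)/\mu_k$ as $x\to\infty$.

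(a) Lemma \ref{l1}(b) gives $a_1=\log(4/3)$ and $a_2=\log(5/3)$, whose ratio is irrational. The logarithm of a $\chi_3^2$ variable has support $\R$ and is not normal, so the baseline is not exceptional. Theorem \ref{t3} gives $V\to0$. Since $\phi_2$ is unbounded, $V_{\rm EMP}>0$. Furthermore,
\[
\phi-\mathcal Ac=\sum_j\{\pi_2(X_j)\phi_2(X_j)+O(1+|\log X_j|)\},
\]
and $\pi_2(x)\to1$ as $x\to\infty$. This function tends to infinity as $U\to1$, so its variance is positive.

(b) We may assume that $X_1=rX_0$ under $\Pup$, with $r>1$. Scale invariance gives $\phi=0$. Write $\omega=\pi_1/\pi_0$ and $f=\pi_0(c_1-c_0)$, so that $\mathcal Ac=f(X_1)-\omega(X_0)f(X_0)$. For large $x$, the continuous function $f$ is nonzero and $O(x)$. Since $\mathcal Ac$ has mean zero, a zero variance would give $f(rx)=\omega(x)f(x)$ for all $x$. But $\omega(x)\to\infty$, so $|f(r^jx)|$ would grow faster than any geometric sequence. This contradicts $f(x)=O(x)$. \qed

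\section{Proof of Theorem \ref{t5}}

Write $Z_1=\varrho Z_0+(1-\varrho^2)^{1/2}Z'$, where $Z'$ is standard normal and independent of $Z_0$. For any polynomial $f$,
\[
\{f(Z_1)-f(Z_0)\}/\delta\to(2\kappa)^{1/2}f'(Z_0)Z'\quad\text{in }L^2 .
\]
We use $H_j'=\sqrt jH_{j-1}$ and $zH_{j-1}-H_{j-1}'=\sqrt jH_j$, and we put $k_j=2\kappa(j-1)$.

\medskip\noindent\emph{Upper bound.}
For $j\ge3$, let
\[
D_j=H_{j-1}(Z_1)-e^{\delta Z_0-\delta^2/2}H_{j-1}(Z_0-\delta).
\]
For $h\in\T(P)$, we have $E(hD_j)=E[H_{j-1}(Z_1)\{h_1(X_1)-h_0(X_1)\}]$. This is zero because the second factor is affine in $Z_1$. Moreover,
\[
D_j/\delta\to k_j^{1/2}H_{j-2}(Z_0)Z'-j^{1/2}H_j(Z_0)\quad\text{in }L^2 .
\]
These limits are orthogonal, with squared norms $j+k_j$. Their squared inner products with $\phi$ are $jc_j^2$. Projecting on finitely many of them and then letting their number grow gives
\[
\limsup V\le\sum_{j\ge2}c_j^2-\sum_{j\ge3}\frac{jc_j^2}{j+k_j}.
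\]

\medskip\noindent\emph{Lower bound.}
Let $\mathcal K$ be the operator with $\mathcal KH_i=\varrho^iH_i$, which gives the conditional expectation in either direction between $Z_0$ and $Z_1$. For $j\ge2$, take the unique polynomial $g^\circ$ with
\[
g^\circ(z)+g^\circ(z-\delta)=H_j(z)-\varrho^jH_j(z-\delta).
\]
Coefficientwise, $g^\circ=\delta\sqrt jH_{j-1}/2+O(\delta^2)$. Let $g$ be $g^\circ$ with its $H_0$ and $H_1$ components removed, and put
\[
f=(1-\mathcal K)^{-1}g,\qquad h^{(j)}=H_j(Z_0)+f(Z_1)-f(Z_0).
\]
At $\log x=\sigma z$, the conditional means of $h^{(j)}$ given $X_0=x$ and given $X_1=x$ are $(H_j-g)(z)$ and $(\varrho^jH_j+g)(z-\delta)$. Their difference is affine in $z$, so $h^{(j)}\in\T(P)$.

For $j=2$ we have $f=O(1)$, and $h^{(2)}\to H_2(Z_0)$. For $j\ge3$ we have $f=\sqrt jH_{j-1}/(k_j\delta)+O(1)$, and
\[
h^{(j)}\to H_j(Z_0)+(j/k_j)^{1/2}H_{j-2}(Z_0)Z'\quad\text{in }L^2 .
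\]
These limits are again orthogonal. Projecting $\phi$ on them gives
\[
\liminf V\ge c_2^2+\sum_{j\ge3}\frac{k_jc_j^2}{j+k_j},
\]
which matches the upper bound. \qed

\end{document}
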